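# ARBITRARILY MANY ABSORPTION COEFFICIENTS WITH ONE POSITIVE FINAL STATE: EXAMPLES ON BALLS WITH SIGN-CHANGING INITIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The initial state and a positive final state need not determine the coefficient $q^2$ in $\partial_tu-\Delta u+q^2u^2=0$ with zero boundary values. Take a ball of any dimension, any final time, any integer $N$, and any smooth radial $q$ bounded below by a positive multiple of the distance to the boundary. We construct a small, smooth, sign-changing initial state for which $N$ further positive coefficients give the same positive final state as $q$. A sharp worst-case lower bound for all identification methods follows. Under a non-degeneracy condition on the penalty, the initial state can also be chosen so that the global Tikhonov minimizers for exact data stay away from $\pm q$, uniformly in the regularization parameter.

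## 1. Introduction

An optimization method can identify a parameter only if the data determine that parameter. For nonlinear parabolic systems observed at a single time, little is known about how badly this can fail.

Yu [16] applied a quasi-Newton method (QNM) in Hilbert space to the recovery of $q$ in

$$\partial_tu-\Delta u+q^2u^2=0\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=g,\tag{1.1}$$

from the final state $z$. The method minimizes

$$J_\alpha(q)=\tfrac12\|u(T;q)-z\|^2_{L^2(\Omega)}+\tfrac\alpha2\|q\|_H^2\tag{1.2}$$

over a Sobolev space $H$. Theorem 3.6 of [16] asserts local superlinear convergence to an optimal element. Its assumptions on the problem are that $\Omega$ and $g$ are smooth and that the misfit has a minimizer. The numerical experiment in [16] then measures the distance from the true coefficient.

In this paper we show that convergence to an optimal element cannot be improved, under those assumptions, to convergence to the true coefficient. Section 2 solves a moment problem for squares of solutions of the heat equation on the line. In Section 3 we place such a solution in a thin spherical layer. We take $\Omega$ to be a ball (an interval in one dimension), $T$ arbitrary, and $q$ smooth, radial and bounded below by a positive multiple of the distance to $\partial\Omega$. For suitable sign-changing initial states we prove the following.

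- Any prescribed finite number of further coefficients have the same positive final state as $q$. Their squares may be arbitrarily close to $q^2$, or may differ from it somewhere by almost 100 per cent. The null space of the linearization at $q$ can have arbitrarily large dimension (Theorem 3.4).
- In the worst case over initial states that give a positive final state, no method does better than one that ignores the data (Corollary 3.5).
- Under a condition on the penalty which is automatic for $H=H_0^1$, the global minimizers of (1.2) for exact data stay a fixed distance from $\pm q$ for all $\alpha>0$ (Theorem 3.6). This covers the domain, final time, penalty and true coefficient of the experiment in [16], with a different initial state.

Earlier work on uniqueness from final data includes:

(1) monotonicity and fixed-point arguments for the potential of a linear equation, for example, Rundell [15], Isakov [8], and Prilepko and Kostin [14], which put sign or monotonicity conditions on the data;

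(2) local well-posedness, generically or for short times, for example, Choulli and Yamamoto [2, 3] and Jin and Zhou [9];

(3) uniqueness and reconstruction of coefficients of nonlinear reaction terms under suitable conditions on the data, for example, Kaltenbacher and Rundell [10];

(4) counterexamples for the linear source problem, for example, Isakov [8] and Kostin [11], in which the weight of the source or the operator is designed for the purpose;

(5) a counterexample for the potential of a linear diffusion equation, by Cristofol and Kawano [5];

(6) non-uniqueness of minimizers of tracking functionals for suitable targets, by Christof and Hafemeyer [4], which does not concern injectivity of the forward map.

We know of no earlier counterexample for (1.1) with a positive final state. The difficulty is that the weight in the linearized problem is $u^2$. It is non-negative, it can be influenced only through the equation, and its second-order vanishing on $\partial\Omega$ makes the problem overdetermined there. Our reduction to an equation for $\partial_tu(T)$ follows [8, 15]. The use of oscillating data whose square feeds the low frequencies is familiar from ill-posedness proofs such as [1]. The new ingredient is Lemma 2.3.

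Finally, we stress the scope of the results. Our initial state depends on $q$, $T$ and $N$. It changes sign, as [16] permits, although the solutions are positive after any time fixed in advance. We do not settle uniqueness for $g\ge0$ or for general domains.

## 2. A moment problem for the heat equation on the line

In this section $N\ge1$ is fixed, $K$ is a large integer, and

$$d=K+N,\qquad n=d+3,\qquad P=\text{the even number in }\{n+2,n+3\}.\tag{2.1}$$

We write $\mathcal P_d$ for the real polynomials of degree at most $d$, and $(i)_\mu=i(i-1)\cdots(i-\mu+1)$. We also put $\langle y,s\rangle=1+|y|+\sqrt s$. The function $\langle y,s\rangle^{-4}$ is integrable over $\mathbb R\times(0,\infty)$.

DEFINITION 2.1. A zero of a $C^1$ map between Banach spaces is *regular* if the derivative there has a bounded right inverse.

LEMMA 2.1. *Let $x_0$ be a regular zero of $F$, and let $F_\varepsilon\to F$ in $C^1$ on a neighbourhood of $x_0$. Then, for small $\varepsilon$, $F_\varepsilon$ has a regular zero, and these zeros tend to $x_0$.*

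PROOF. Let $B$ be a bounded right inverse of $F'(x_0)$. On any sufficiently small closed ball about $0$, the map $\xi\mapsto\xi-F_\varepsilon(x_0+B\xi)$ is, for small $\varepsilon$, a self-map whose derivative has norm at most $1/2$. Its fixed point gives a zero at which $F_\varepsilon'B$ is invertible. ∎

The polynomials

$$\psi_j(y,s)=\sum_{0\le 2b\le j}\frac{j!}{(j-2b)!\,b!}(-s)^by^{j-2b}$$

satisfy $\partial_s\psi_j=-\partial_y^2\psi_j$ and $\psi_j(y,0)=y^j$.

DEFINITION 2.2. For real $G\in C_c^\infty(\mathbb R)$ let $U=e^{s\partial_y^2}G^{(P)}$. For $p\in\mathcal P_d$, $0\le i\le d$ and $0\le j\le n$, set

$$Q_j(G,p)=\int_0^\infty\!\!\int_{\mathbb R}p(y)\psi_j(y,s)U(y,s)^2\,dy\,ds,\qquad M_{ij}(G)=Q_j(G,y^i).\tag{2.2}$$

These integrals converge, because

$$|\partial_y^ie^{s\partial_y^2}G|\le C_i\langle y,s\rangle^{-i-1}.\tag{2.3}$$

The matrix $(M_{ij})$ has three more columns than rows. Our aim is to make its rows satisfy $N$ linear relations in a way that survives perturbation.

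LEMMA 2.2. *We have*

$$M_{ij}(G)=\frac12\sum_{\mu,\nu}\binom\mu\nu2^{-\nu}(i)_{\mu+\nu}(j)_{\mu-\nu}\int_{\mathbb R}y^{i+j-2\mu}\big(G^{(P-1-\mu)}\big)^2dy,\tag{2.4}$$

*where the sum is over $0\le\nu\le\mu$ with $\mu+\nu\le i$ and $\mu-\nu\le j$.*

PROOF. Put $U_\mu=\partial_y^{P-1-\mu}e^{s\partial_y^2}G$, so that $U_{-1}=U$ and $(\partial_s-\partial_y^2)U_\mu^2=-2U_{\mu-1}^2$. Put $Y_\mu=(\partial_s+\partial_y^2)^\mu(y^i\psi_j)$. Integration by parts gives, for $0\le\mu\le i$,

$$\iint Y_\mu U_{\mu-1}^2=\frac12\int Y_\mu U_\mu^2\Big|_{s=0}dy+\frac12\iint Y_{\mu+1}U_\mu^2 .\tag{2.5}$$

There are no terms at infinity, since $|Y_\mu|U_\mu^2\le C\langle y,s\rangle^{i+j-2P}\le C\langle y,s\rangle^{-7}$ by (2.3).

If $\partial_s\psi=-\partial_y^2\psi$, then $(\partial_s+\partial_y^2)(p\psi)=p''\psi+2p'\partial_y\psi$. Hence

$$Y_\mu=\sum_\nu\binom\mu\nu2^{\mu-\nu}\,\partial_y^{\mu+\nu}(y^i)\,\partial_y^{\mu-\nu}\psi_j ,$$

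and $Y_{i+1}=0$. Iterating (2.5) yields (2.4). ∎

We use (2.4) to define $M_{ij}(G)$ and $Q_j(G,p)$ also for smooth $G$ satisfying $G^{(i)}=O(|y|^{-i-1})$ for every $i$. The associated symmetric bilinear form is denoted by $M_{ij}(G,\tilde G)$.

If $U^2$ is concentrated at $s=0$, then $M_{ij}$ is essentially the moment of order $i+j$ of a positive measure. The next lemma shows that for large indices $i$ and $j$ can instead be made to see two different points.

LEMMA 2.3. *Let $\xi,\eta>0$ and $1/2<\eta/\xi<1$. There are $\zeta\in\mathbb C\setminus\mathbb R$ and constants $C_K>0$ such that $G_{\xi\eta}=C_K\operatorname{Re}(y-\zeta)^{-1}$ satisfies*

$$\lim_{K\to\infty}M_{K+a,K+b}(G_{\xi\eta})=\xi^a\eta^b,\qquad 0\le a\le N,\quad0\le b\le N+3.\tag{2.6}$$

*If $(\xi',\eta')$ is another such pair and $\eta^2/\xi\ne\eta'^2/\xi'$, then $M_{K+a,K+b}(G_{\xi\eta},G_{\xi'\eta'})\to0$.*

PROOF. Set

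$$\theta=\frac\eta\xi,\qquad y_*=\frac{\eta^2}\xi,\qquad\rho=\frac{\sqrt{2\theta(2+\theta)}}{1+\theta}>1 .$$

Choose $\zeta$ in the first quadrant with $|\zeta|/\operatorname{Im}\zeta=\rho$ and $|\zeta|^2/\operatorname{Re}\zeta=y_*$. Then

$$|y-\zeta|^2/y^2=\rho^{-2}+|\zeta|^2(1/y-1/y_*)^2.$$

So $f(y)=|y|/(\rho|y-\zeta|)$ has maximum value $1$, attained only at $y_*$, and $f(\pm\infty)=1/\rho<1$.

Let $G=\operatorname{Re}(y-\zeta)^{-1}$, $i=K+a$, $j=K+b$ and $E=i+j-2\mu$. In (2.4) we use $2(\operatorname{Re}F)^2=|F|^2+\operatorname{Re}F^2$ with $F=(y-\zeta)^{\mu-P}$. Cauchy's theorem gives $\int y^EF^2dy=0$. Therefore $M_{ij}(G)=\sum_{\mu,\nu}\int t_{ij}\,dy$, where

$$t_{ij}(\mu,\nu,y)=\frac14\binom\mu\nu2^{-\nu}(i)_{\mu+\nu}(j)_{\mu-\nu}\,[(P-1-\mu)!]^2\,\frac{y^E}{|y-\zeta|^{2(P-\mu)}}.\tag{2.7}$$

We locate the mass of $|t_{ij}|$. Write $K^{O(1)}$ for a factor between $K^{-C}$ and $K^C$, with $C$ independent of $K,\mu,\nu,y$. We have

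$$(i)_{\mu+\nu}(j)_{\mu-\nu}=\frac{i!\,j!}{E!}\binom E{i-\mu-\nu},\qquad\frac{[(P-1-\mu)!]^2}{E!}=2^{-E}K^{O(1)}.$$

The second relation follows from Stirling's formula, because $5\le2(P-1-\mu)-E\le2N+10$.

Let $B(x;L,\pi)=\binom Lx\pi^x(1-\pi)^{L-x}$, and put

$$B_1=B\Big(\nu;\mu,\frac\theta{2+\theta}\Big),\qquad B_2=B\Big(i-\mu-\nu;E,\frac\theta{1+\theta}\Big).$$

The choice of $\rho$ gives the identity

$$\binom\mu\nu2^{-\nu}\binom E{i-\mu-\nu}\Big(\frac\rho2\Big)^E=\theta^{-i}\big[\theta(1+\theta/2)\big]^{(i+j)/2}B_1B_2 .$$

With $Z_K=(K!)^2(1+\theta/2)^K$ we obtain

$$|t_{ij}|=K^{O(1)}Z_K\,B_1B_2\,f(y)^E\,|y-\zeta|^{i+j-2P}.\tag{2.8}$$

The last exponent lies between $-2N-12$ and $-7$.

Up to bounded errors, the deviations from the means in $B_1$ and $B_2$ are

$$\nu-\frac{\mu\theta}{2+\theta}\qquad\text{and}\qquad K-\mu-\nu-\frac{2(K-\mu)\theta}{1+\theta}.$$

These affine functions have the single common zero $(\mu,\nu)=K(\mu_*,\nu_*)$, where

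$$\mu_*+\nu_*=1-\theta^2,\qquad\mu_*-\nu_*=1-\theta .$$

For small $\gamma>0$ let $O_\gamma$ be the set on which $|\mu/K-\mu_*|+|\nu/K-\nu_*|<\gamma$ and $|y-y_*|<\gamma$. If the first inequality fails, then $B_1B_2$ is exponentially small in $K$, by Hoeffding's bound $B(x;L,\pi)\le\exp(-2(x-L\pi)^2/L)$ [7]. If only the second fails, then $E\ge cK$ and $f(y)^E$ is exponentially small. Thus, for large $K$, the mass of $|t_{ij}|$ outside $O_\gamma$ is at most $Z_Ke^{-c_\gamma K}$, with $c_\gamma>0$.

On the other hand $t_{KK}\ge0$. Take the integers $\mu,\nu$ nearest to $K\mu_*,K\nu_*$, and $|y-y_*|\le K^{-1/2}$. There $B_1B_2\ge c/K$ by Stirling's formula, and $f^E\ge c$. Hence $M_{KK}(G)\ge Z_KK^{-C}$, and the mass outside $O_\gamma$ is $o(M_{KK}(G))$.

On $O_\gamma$ we have

$$\frac{t_{ij}}{t_{KK}}=y^{a+b}\prod_{r=1}^a\frac{K+r}{K+r-\mu-\nu}\prod_{r=1}^b\frac{K+r}{K+r-\mu+\nu}=\Big(\frac{y_*}{\theta^2}\Big)^a\Big(\frac{y_*}\theta\Big)^b+O(\gamma+K^{-1}).$$

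Since $y_*/\theta^2=\xi$ and $y_*/\theta=\eta$, (2.6) holds with $C_K=M_{KK}(G)^{-1/2}$.

Finally, the mixed term is bounded by $2\sum_{\mu,\nu}\int|C_K^2t_{ij}|^{1/2}|C_K'^2t_{ij}'|^{1/2}dy$, where primes refer to $(\xi',\eta')$. The two densities have bounded mass, and concentrate at the different points $y_*$ and $y_*'$. Split the integral at the midpoint between these points. By the Cauchy–Schwarz inequality both parts tend to zero. ∎

THEOREM 2.4. *For every sufficiently large $K$ there is a finite-dimensional space $\mathcal G\subset C_c^\infty(\mathbb R)$ such that the map*

$$\mathcal G\times\mathcal P_d^N\to\mathbb R^{N(n+1)},\qquad(G,p_1,\dots,p_N)\mapsto\big(Q_j(G,p_a)\big)_{1\le a\le N,\ 0\le j\le n},$$

*has a regular zero at which $p_1,\dots,p_N$ are linearly independent.*

PROOF. First we solve the equations with $j\ge K$. Choose a set $\Xi_1\subset(3,4)$ of $N+1$ points and a set $\Xi_2\subset(2,3)$ of $N+4$ points, such that the numbers $\eta^2/\xi$ for $(\xi,\eta)\in\Xi_1\times\Xi_2$ are distinct. Put

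$$\hat p_a(y)=y^a-\frac1{N+1}\sum_{\xi\in\Xi_1}\xi^a,\qquad G_\tau=\sum_{\xi,\eta}\tau_{\xi\eta}G_{\xi\eta}.$$

By Lemma 2.3 the following quadratic forms in $\tau$ converge as $K\to\infty$:

$$Q_{K+b}(G_\tau,y^K\hat p_a)\to\sum_{\xi,\eta}\tau_{\xi\eta}^2\,\hat p_a(\xi)\,\eta^b,\qquad1\le a\le N,\quad0\le b\le N+3.\tag{2.9}$$

The limit vanishes when all $\tau_{\xi\eta}=1$. Its derivative there is twice the Kronecker product of $(\hat p_a(\xi))$ and $(\eta^b)$. These matrices have ranks $N$ and $N+4$, so the zero is regular. By Lemma 2.1 the left side of (2.9) has a regular zero for every large $K$.

Fix such a $K$. Multiply each $G_{\xi\eta}$ by $\chi(y/L)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The forms (2.4) converge as $L\to\infty$, by dominated convergence. So we may assume that the $G_{\xi\eta}$ have compact support and that the left side of (2.9) has a regular zero $\tau^*$.

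Secondly we add the equations with $j<K$. For $G_0=\omega^{1-P}\chi(y)\cos\omega y$, formula (2.4) gives

$$M_{ij}(G_0)\to\tfrac14\int y^{i+j}\chi^2dy\qquad(\omega\to\infty).$$

Fix $\omega$ so large that $(M_{ij}(G_0))_{i,j<K}$ is invertible. Set

$$G=G_\tau+\varepsilon^{P-K-1}G_0(y/\varepsilon),\qquad p_a=y^K\hat p_a+\sum_{i<K}x_{ai}\,\varepsilon^{K-i-1/2}y^i .$$

By scaling in (2.4),

$$M_{ij}(G)=M_{ij}(G_\tau)+\varepsilon^{i+j-2K+1}M_{ij}(G_0)+O(\varepsilon^{P-K}).$$

The last term is the mixed one, estimated by moving all derivatives off $G_0(y/\varepsilon)$. Hence, as $\varepsilon\to0$,

$$Q_j(G,p_a)\to Q_j(G_\tau,y^K\hat p_a)\quad(j\ge K),\qquad\varepsilon^{K-j-1/2}Q_j(G,p_a)\to\sum_{i<K}x_{ai}M_{ij}(G_0)\quad(j<K).$$

These are polynomials in $(\tau,x)$, and their coefficients converge. The limiting system has the regular zero $(\tau^*,0)$, so Lemma 2.1 gives a regular zero for small $\varepsilon$. Let $\mathcal G$ be the span of the $G_{\xi\eta}$ and $G_0(\cdot/\varepsilon)$. The $p_a$ are independent because they have the distinct degrees $K+a$. ∎

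## 3. Non-uniqueness for the nonlinear parabolic system

Let $H=H^l(\Omega)$ with an integer $l>m/2$, or let $H=H_0^1(\Omega)$ with $m=l=1$. Throughout this section we assume:

**B1.** $\Omega=\{x\in\mathbb R^m:|x|<R\}$, where $m\ge1$, and $T>0$.

**B2.** $q\in C^\infty(\bar\Omega)\cap H$ is radial, and $q(x)\ge c_0(R-|x|)$ for some $c_0>0$.

For $m=1$, radial means even. For the statements about the penalty we also need:

**B3.** $(q,\psi)_H\ne0$ for some radial $\psi\in C_c^\infty(\Omega)$.

If $H=H_0^1$, then **B3** follows from **B2** by density.

Radial functions are regarded as functions of $r=|x|$. Let $S(t)$ be the Dirichlet heat semigroup. Let $\phi_i$ be the orthonormal radial eigenfunctions, with eigenvalues $\lambda_1<\lambda_2<\cdots$ and $\phi_1>0$. Each $\phi_i'(R)$ is non-zero, each norm $\|\phi_i\|_{C^j}$ grows at most like a power of $\lambda_i$, and $\phi_1/q\in C^\infty(\bar\Omega)$ by **B2**.

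Fix $\beta\in(0,1)$ and an integer $k\ge1$. We use the following spaces of *radial* functions:

$$\begin{aligned}C_0&=\{g\in C(\bar\Omega):g(R)=0\},\qquad X=C^{k+2+\beta}(\bar\Omega),\\V&=\{v\in C^{k+4+\beta}(\bar\Omega):v(R)=\Delta v(R)=0\},\\W&=\{v\in V:\partial_rv(R)=\partial_r\Delta v(R)=0\}.\end{aligned}$$

Elements of $W$ vanish to fourth order at $R$. By Taylor's formula, division by $\phi_1$ is bounded from $V$ to $X$. Division by $\phi_1^2$ is bounded from $W$ to $X$, and division by $\phi_1^4$ is bounded from $W$ to $C^k$.

Denote by $u[g,c]$ the solution of (1.1) with $c$ in place of $q^2$. For real $\sigma$,

$$u[\sigma g,c]=\sigma\,u[g,\sigma c].\tag{3.1}$$

LEMMA 3.1. *On the open subset of $C_0\times X$ where $4T\|g\|_\infty\|c\|_\infty<1$, the solution $u=u[g,c]$ exists on $[0,T]$. For $0<t\le T$, both $u(t)$ and $\partial_tu(t)$ are $C^\infty$ functions of $(g,c)$ with values in $V$.*

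PROOF. Duhamel's formula defines a contraction on the set $\|u\|_\infty\le2\|g\|_\infty$, on a time interval slightly longer than $[0,T]$. The semigroup is analytic on $C_0$ [12, Chapter 3], and $(u,c)\mapsto cu^2$ is smooth. By the smooth dependence theorem for semilinear equations [6, Section 3.4], $u(t)\in C_0$ is jointly $C^\infty$ in $(t,g,c)$ for $t>0$. Moreover, for every $j\ge0$,

$$\Delta\partial_t^ju=\partial_t^{j+1}u+c\,\partial_t^j(u^2),\qquad\partial_t^ju|_{\partial\Omega}=0.\tag{3.2}$$

The inverse Dirichlet Laplacian maps $C$ to $C^{1+\beta}$ and $C^{i+\beta}$ to $C^{i+2+\beta}$. Applying it repeatedly to (3.2), for all $j$ together, gives smoothness with values in $C^{k+4+\beta}$. Equation (3.2) also gives $\Delta\partial_t^ju=0$ on $\partial\Omega$. ∎

Write $z(g,c)=u[g,c](T)$ and $Z(g,c)=\partial_tu[g,c](T)$, so that

$$Z=\Delta z-cz^2.\tag{3.3}$$

Suppose that $S(T)g/\phi_1>0$ on $\bar\Omega$. For $v\in W$ put $h=v/(S(T)g)^2\in X$, and define

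$$L(g)v=v+\partial_cZ(g,0)h=-\Delta\int_0^TS(T-t)\big[h\,(S(t)g)^2\big]dt.\tag{3.4}$$

The second equality follows from (3.3) and Duhamel's formula. By Lemma 3.1, the operator $L(g):W\to V$ depends smoothly on $g$. For $g=\phi_1$ it is the restriction of

$$L_0v=-\Delta\int_0^Te^{2\lambda_1t}S(t)v\,dt,\qquad v\in V.\tag{3.5}$$

We also introduce the smooth $V$-valued function

$$\Gamma(r,t)=\sum_i\lambda_ie^{-\lambda_i(T-t)}\phi_i(r)\,\phi_i,\qquad0\le r\le R,\quad0\le t\le T/2.$$

For bounded radial $f$,

$$-\Delta S(T-t)f=\int_\Omega\Gamma(|x|,t)f(x)\,dx,\qquad\partial_t\Gamma=-\Big(\partial_r^2+\frac{m-1}r\partial_r\Big)\Gamma.\tag{3.6}$$

Given $r_0\in(0,R)$ and an integer $d\ge0$ with $d\le k$, set

$$e_j=\partial_r^j\Gamma(r_0,0),\qquad W_0=\{w\in W:\partial_r^jw(r_0)=0\text{ for }0\le j\le d\}.$$

LEMMA 3.2. *Let $n=d+3$. If $r_0$ is sufficiently close to $R$, independently of $k$, then*

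$$A:W_0\times\mathbb R^{n+1}\to V,\qquad A(w,\gamma)=L_0w+\sum_{j=0}^n\gamma_je_j,$$

*is onto. Its null space is spanned by one pair $(w_*,\gamma_*)$, independent of $k$, with $0\ne w_*\in C^\infty(\bar\Omega)$. If **B3** holds, then there are infinitely many $n$ such that*

$$\Lambda(w_*)\ne0,\qquad\text{where }\Lambda(w)=\big(q,\,w/(q\phi_1^2)\big)_H,\tag{3.7}$$

*for all $r_0$ sufficiently close to $R$.*

PROOF. Let $\bar v$ be the integral in (3.5). Integration by parts in $t$ gives

$$L_0v=-\Delta\bar v=v-e^{2\lambda_1T}S(T)v+2\lambda_1\bar v .$$

By Schauder estimates, $v\mapsto\bar v$ is bounded from $V$ to $C^{k+6+\beta}$. So $L_0$ is a compact perturbation of the identity on $V$. It multiplies each eigenfunction coefficient by a positive number. Hence it is injective, and therefore invertible. Furthermore,

$$L_0^{-1}e_j=\sum_i\mu_i\phi_i^{(j)}(r_0)\phi_i,\qquad0<\mu_i=\frac{e^{-\lambda_iT}}{\int_0^Te^{(2\lambda_1-\lambda_i)t}dt}\le C\lambda_ie^{-\lambda_iT}.\tag{3.8}$$

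Let $\mathcal E$ be the span of these functions for $0\le j\le n$. The subspace $W_0$ of $V$ is defined by $n$ linear conditions. It suffices to show that $\dim\mathcal E=n+1$ and that these conditions are independent on $\mathcal E$. We do this by letting $\delta=r_0-R$ tend to $0$.

Put $b_\nu(f)=\partial_r\Delta^\nu f(R)$. Define radial functions $a_\nu$ near $R$ by

$$\Delta a_0=0,\quad a_0(R)=0,\quad a_0'(R)=1;\qquad\Delta a_\nu=a_{\nu-1},\quad a_\nu(R)=a_\nu'(R)=0\quad(\nu\ge1).$$

The Taylor series of $a_\nu$ begins with $(r-R)^{2\nu+1}/(2\nu+1)!$. Let $f$ be smooth and radial, with $\Delta^jf(R)=0$ for all $j$. Then $f-\sum_{\nu\le M}b_\nu(f)a_\nu$ vanishes to order $2M+3$ at $R$. Thus, for $j\le M$,

$$\delta^jf^{(j)}(r_0)=\sum_{\nu=0}^M\big[(2\nu+1)_j+O(\delta)\big]\frac{\delta^{2\nu+1}}{(2\nu+1)!}\,b_\nu(f)+O\big(|\delta|^{2M+3}\|f\|_{C^{2M+3}}\big),\tag{3.9}$$

where the bracket does not depend on $f$.

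The matrix $((2\nu+1)_j)$ is of Vandermonde type. It is invertible for $0\le\nu,j\le n$, and also for $2\le\nu\le d+2$, $0\le j\le d$. Solving (3.9) with $M=n$ and with $M=n-1$, respectively, gives two facts about functionals on such $f$.

- The span of $f^{(j)}(r_0)$, $j\le n$, has a basis that differs from $b_0,\dots,b_n$ by $O(\delta^2\|f\|_{C^{2n+3}})$.
- The span of $b_0$, $b_1$ and $f^{(j)}(r_0)$, $j\le d$, has a basis that differs from $b_0,\dots,b_{n-1}$ by the same amount.

By the first fact and (3.8), $\mathcal E$ has a basis converging in $C^\infty$ to a basis of the space of functions

$$f_\pi=\sum_i\mu_i\,\pi(\lambda_i)\,\phi_i'(R)\,\phi_i,\qquad\pi\in\mathcal P_n.$$

For these functions,

$$b_\nu(f_\pi)=\int(-\lambda)^\nu\pi(\lambda)\,d\omega(\lambda),$$

where $\omega$ is the positive measure with mass $\mu_i\phi_i'(R)^2$ at each $\lambda_i$. Its support is infinite. Hence $b_0,\dots,b_{n-1}$ are independent on the limiting space. Their common null space there is spanned by $f_{\pi_n}$, where $\pi_n$ is the orthogonal polynomial of degree $n$ for $\omega$. By the second fact and continuity, the assertions about $A$ follow, and $w_*$ can be normalized so that $w_*\to f_{\pi_n}$ in $C^\infty$.

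It remains to prove that $\Lambda(f_{\pi_n})\ne0$ infinitely often. On smooth radial functions vanishing to fourth order at $R$, the functional $\Lambda$ is bounded in the $C^{l+3}$ norm. Extend it boundedly to $C^{l+3}$. Then $\Lambda(f_\pi)=\int\pi F\,d\omega$, where $F(\lambda_i)=\Lambda(\phi_i)/\phi_i'(R)$, and $F\in L^2(\omega)$ by (3.8).

Since $\int e^{T\lambda/2}d\omega<\infty$, polynomials are dense in $L^2(\omega)$. If $\Lambda(f_{\pi_n})=0$ for all large $n$, then $F$ is a polynomial. In that case $\Lambda$ agrees on all the $\phi_i$ with a finite combination of the $b_\nu$. The eigenfunction expansion of a radial function in $C_c^\infty(\Omega)$ converges in $C^\infty$, so $\Lambda$ vanishes on all such functions. This contradicts **B3**. ∎

We now insert the profile of Section 2 at the sphere $r=r_0$. Let $d,n,P$ be related as in (2.1), let $k\ge P$, and let $\mathcal G\subset C_c^\infty(\mathbb R)$ be finite-dimensional. Choose $\chi\in C_c^\infty(0,R)$ equal to $1$ near $r_0$. For $(G,p,w)\in\mathcal G\times\mathcal P_d\times W_0$ and small $\varepsilon>0$, put $y=(r-r_0)/\varepsilon$ and

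$$g^\varepsilon=\phi_1+\varepsilon^{P-n-1/2}\Delta^{P/2}[G(y)],\qquad v^\varepsilon=w+\varepsilon^{d+1/2}\chi(r)p(y).\tag{3.10}$$

Here $\Delta$ acts in $x$. For each fixed $t>0$ we have, in $V$,

$$S(t)g^\varepsilon=e^{-\lambda_1t}\phi_1+O(\varepsilon^{3/2}\|G\|),\qquad v^\varepsilon=w+O(\varepsilon^{1/2}\|p\|).\tag{3.11}$$

LEMMA 3.3. *There are constants $\kappa_j>0$, real-valued maps $Q_j^\varepsilon$ and $V$-valued maps $\mathcal R^\varepsilon$ such that*

$$L(g^\varepsilon)v^\varepsilon=L_0w+\sum_{j=0}^n\varepsilon^{j-n-1/2}Q_j^\varepsilon(G,p,w)\,e_j+\mathcal R^\varepsilon(G,p,w).\tag{3.12}$$

*As $\varepsilon\to0$, $Q_j^\varepsilon\to\kappa_jQ_j(G,p)$ and $\mathcal R^\varepsilon\to0$ in $C^1$ on bounded sets.*

PROOF. Put $s=t/\varepsilon^2$ and write

$$S(t)g^\varepsilon=u_0+u_1,\qquad u_0=e^{-\lambda_1t}\phi_1,\qquad u_1=\varepsilon^{-n-1/2}U^\varepsilon(y,s).$$

First we show that, for $t\le T$,

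$$|U^\varepsilon(y,s)|\le C\|G\|\langle y,s\rangle^{-P},\qquad U^\varepsilon\to U=e^{s\partial_y^2}G^{(P)}\ \text{ pointwise}.\tag{3.13}$$

The Dirichlet heat kernel $\mathcal K_t$ satisfies [13, Chapter 6]

$$|\partial_t^j\mathcal K_t(x,x')|\le C_jt^{-j-m/2}e^{-|x-x'|^2/(C_jt)},\qquad0<t\le T,\quad j\ge0.$$

For $s\le1$ use $j=0$ and the fact that $U^\varepsilon(\cdot,0)$ is uniformly bounded, with support in a fixed interval. For $s\ge1$ use $j=P/2$ and $U^\varepsilon=\varepsilon^P\partial_t^{P/2}S(t)[G(y)]$. In both cases

$$|U^\varepsilon|\le C\|G\|(1+s)^{-P/2}e^{-cy^2/(1+s)},$$

which gives the bound in (3.13).

On $r_0/2<r<R$ the function $U^\varepsilon$ solves $\partial_sU^\varepsilon=\partial_y^2U^\varepsilon+(m-1)\varepsilon r^{-1}\partial_yU^\varepsilon$. The function $U$ solves this equation with error $O(\varepsilon)$, and $U^\varepsilon-U\to0$ uniformly on the parabolic boundary. The maximum principle gives the convergence in (3.13).

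Next, the function $h$ in (3.4) is $\vartheta v^\varepsilon/\phi_1^2$, where $\vartheta=(\phi_1/S(T)g^\varepsilon)^2$. By (3.11), $\vartheta\to e^{2\lambda_1T}$ in $X$, and its derivative with respect to $G$ tends to zero.

Split the integral in (3.4) at $T/2$. The part over $[T/2,T]$ is the operator (3.4) for the final time $T/2$ and the initial state $S(T/2)g^\varepsilon$. By Lemma 3.1 and (3.11), it converges in $C^1$ to the corresponding part of $L_0w$. By (3.6), the other part is

$$\int_0^{T/2}\!\!\int_\Omega\Gamma\,h\,(u_0^2+2u_0u_1+u_1^2)\,dx\,dt.\tag{3.14}$$

Each term of (3.14) is multilinear in $\vartheta$, the pair $(p,w)$, and at most two copies of $G$. The estimates below hold in the norms of these multilinear maps, so they give $C^1$ convergence on bounded sets.

The term with $u_0^2$ tends to the remaining part of $L_0w$.

In the term with $u_0u_1$, insert $1=\chi+(1-\chi)$. On the support of $1-\chi$ we have $|y|\ge c/\varepsilon$, so $u_1=O(\varepsilon^{P-n-1/2})$ by (3.13). In the part containing $\chi$, use $u_1=\varepsilon^{P-n-1/2}\Delta^{P/2}S(t)[G(y)]$ and integrate by parts. This is allowed because $h$ is bounded in $C^P$. The whole term is therefore $O(\varepsilon^{3/2})$.

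The term with $u_1^2$ equals

$$\varepsilon^{-n-1/2}\iint\Gamma(r_0+\varepsilon y,\varepsilon^2s)\,\hat h(y)\,U^\varepsilon(y,s)^2\,dy\,ds,\qquad\hat h=\varepsilon^{-d-1/2}|\mathbb S^{m-1}|\,r^{m-1}h,\tag{3.15}$$

integrated over $0<r<R$, $0<t<T/2$. Since $w\in W_0$, we have $|w/\phi_1^2|\le C\|w\|\,|r-r_0|^{d+1}$. So $w$ contributes $O(\varepsilon^{1/2}|y|^{d+1})$ to $\hat h$. Consequently $|\hat h|\le C(1+|y|)^{d+1}$, and $\hat h\to\kappa p$ locally uniformly, where

$$\kappa=|\mathbb S^{m-1}|\,r_0^{m-1}e^{2\lambda_1T}\phi_1(r_0)^{-2}.$$

By (3.6), $\partial_r^a\partial_t^b\Gamma(r_0,0)$ is $(-1)^be_{a+2b}$ plus a combination of the $e_j$ with $j<a+2b$. Taylor's formula therefore gives

$$\Gamma(r_0+\varepsilon y,\varepsilon^2s)=\sum_{j=0}^n\frac{\varepsilon^j}{j!}\psi_j^\varepsilon(y,s)\,e_j+O\big(\varepsilon^{n+1}\langle y,s\rangle^{n+1}\big).$$

Here $\psi_j^\varepsilon$ is a combination of the monomials $y^as^b$ with $a+2b\le n$, and its coefficients tend to those of $\psi_j$.

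Substitute this in (3.15), and define $Q_j^\varepsilon=(j!)^{-1}\iint\psi_j^\varepsilon\hat h\,(U^\varepsilon)^2$. Apart from the displayed powers of $\varepsilon$, all the integrands are bounded by

$$C\langle y,s\rangle^{(n+1)+(d+1)-2P}\le C\langle y,s\rangle^{-5}.$$

Thus the Taylor remainder contributes $O(\varepsilon^{1/2})$. Dominated convergence gives $Q_j^\varepsilon\to(\kappa/j!)Q_j(G,p)$. ∎

We can now prove the main result.

THEOREM 3.4. *Let **B1** and **B2** hold, and let $N\ge1$. There is a radial $\varphi\in C^\infty(\bar\Omega)$ with $\max|\varphi|=1$ and the following property.*

*Let $s_1,\dots,s_N\in(-1,1)$, an integer $k\ge l$, $\delta>0$ and $t_0\in(0,T)$ be given. Then there are a radial, sign-changing $g\in C^\infty(\bar\Omega)$ and linearly independent radial $\varphi_1,\dots,\varphi_N\in C^k(\bar\Omega)$ with*

$$\|g\|_{C^k}<\delta,\qquad\|\varphi_a-s_a\varphi\|_{C^k}<\delta,\qquad\max|\varphi_a|<1,$$

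*such that the distinct coefficients $q_0=q$ and $q_a=q\sqrt{1+\varphi_a}$ satisfy:*

(i) *for each of $q_0,\dots,q_N$, problem (1.1) has a classical solution, which is positive in $\Omega\times[t_0,T]$;*

(ii) $u(T;q_0)=u(T;q_1)=\dots=u(T;q_N)$;

(iii) *the derivative of $\tilde q\mapsto u(T;\tilde q)$ at $q$ has a null space of dimension at least $N$ in $H$.*

*If **B3** also holds, then $\varphi$ can be chosen with $(q,q\varphi)_H<0$.*

PROOF. We use Section 2 with $2N$ in place of $N$. The indices $a\le N$ will give (ii), and the indices $a>N$ will give (iii).

Choose $K$ so large that Theorem 2.4 applies, and denote its regular zero by $(G^*,p_1^*,\dots,p_{2N}^*)$. Then choose $r_0$ as in Lemma 3.2. Since $n$ can be any large integer, under **B3** we may also arrange (3.7). Put

$$\varphi=e^{2\lambda_1T}w_*/(q^2\phi_1^2).$$

This function is smooth, because $w_*$ vanishes to fourth order at $R$. Rescale $(w_*,\gamma_*)$ so that $\max|\varphi|=1$. Under **B3**, choose the sign so that $(q,q\varphi)_H=e^{2\lambda_1T}\Lambda(w_*)<0$.

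Now let $s_a,k,\delta,t_0$ be given. We may increase $k$ so that $k\ge P$. Set $s_a=0$ for $a>N$.

First we solve the linearized problem. For unknowns $G\in\mathcal G$ and $(p_a,w_a,\gamma_a)\in\mathcal P_d\times W_0\times\mathbb R^{n+1}$, $1\le a\le2N$, consider the system

$$Q_j^\varepsilon(G,p_a,w_a)-\varepsilon^{n+1/2-j}\gamma_{aj}=0,\qquad0\le j\le n,\tag{3.16}$$

$$A(w_a,\gamma_a)+\mathcal R^\varepsilon(G,p_a,w_a)=0.\tag{3.17}$$

By Lemma 3.3 it converges in $C^1$ to the decoupled system

$$\kappa_jQ_j(G,p_a)=0,\qquad A(w_a,\gamma_a)=0.$$

By Theorem 2.4 and Lemma 3.2, this has the regular zero $G=G^*$, $p_a=p_a^*$, $(w_a,\gamma_a)=s_a(w_*,\gamma_*)$. Lemma 2.1 provides regular zeros of (3.16)–(3.17) that converge to it.

Define $g^\varepsilon$ and $v_a=v_a^\varepsilon$ from such a zero by (3.10). Equations (3.12), (3.16) and (3.17) give $L(g^\varepsilon)v_a=0$. The $v_a$ are linearly independent, because their Taylor polynomials of degree $d$ at $r_0$ are $\varepsilon^{d+1/2}p_a(y)$. By (3.11),

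$$\frac{v_a}{q^2(S(T)g^\varepsilon)^2}\to s_a\varphi\quad\text{in }C^k.\tag{3.18}$$

Regularity of the zero in Theorem 2.4 forces $G^*\ne0$, so $(G^*)^{(P)}$ takes both signs. Hence so does $g^\varepsilon$ for small $\varepsilon$.

Fix $\varepsilon$ so small that these properties hold, that $S(t)g^\varepsilon/\phi_1>0$ on $\bar\Omega$ for $t=t_0$ and $t=T$, and that the error in (3.18) is less than $\min(\delta,1-|s_a|)$. All these conditions are open.

Secondly we pass to the nonlinear problem. For $\sigma$ near $0$ put $z=z(g^\varepsilon,\sigma q^2)$ and $h_a=v_a/z^2$, and define

$$\mathcal N_a=\begin{cases}v_a+\displaystyle\int_0^1\partial_cZ\big(g^\varepsilon,\sigma(q^2+\tau h_a)\big)h_a\,d\tau,&a\le N,\\[2mm]v_a+\partial_cZ(g^\varepsilon,\sigma q^2)h_a,&a>N.\end{cases}$$

By Lemma 3.1, $\mathcal N_a$ is a smooth $V$-valued function of $\sigma$ and the unknowns, near the zero just found. At $\sigma=0$ it equals $L(g^\varepsilon)v_a$ identically in the unknowns.

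Add $\mathcal N_a-L(g^\varepsilon)v_a$ to the left side of (3.17). Since the zero is regular, the implicit function theorem gives a nearby solution of the modified system for each small $\sigma>0$. By (3.12), this solution satisfies $\mathcal N_a=0$ for all $a$. From this solution set

$$g=\sigma g^\varepsilon,\qquad\varphi_a=h_a/q^2.$$

For small $\sigma$ the stated inequalities hold, $g$ changes sign, and the $\varphi_a$ are independent.

By (3.1) and Lemma 3.1, the solutions for $q_0,\dots,q_N$ exist on $[0,T]$ and are positive in $\Omega$ at time $t_0$. They remain positive by the maximum principle. They are classical up to $t=0$ because $g=\Delta g=0$ on $\partial\Omega$. This proves (i).

Let $a\le N$ and $z_a=z(g^\varepsilon,\sigma q_a^2)$, where $q_a^2=q^2+h_a$. The equation $\mathcal N_a=0$ says that

$$Z(g^\varepsilon,\sigma q_a^2)-Z(g^\varepsilon,\sigma q^2)=-\sigma h_az^2 .$$

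By (3.3) this is the same as

$$\Delta(z_a-z)=\sigma q_a^2(z_a+z)(z_a-z).$$

The coefficient on the right is non-negative, and $z_a-z$ vanishes on $\partial\Omega$. Hence $z_a=z$, and (3.1) gives (ii).

Let $a>N$ and $\dot z=\partial_cz(g^\varepsilon,\sigma q^2)h_a$. Differentiating (3.3) and using $\mathcal N_a=0$, we find $\Delta\dot z=2\sigma q^2z\dot z$. Hence $\dot z=0$. So the $N$ independent directions $h_a/q=q\varphi_a\in H$ lie in the null space in (iii). ∎

Suppose that the unknown coefficient $\tilde q$ is known in advance to satisfy $|\tilde q^2-q^2|\le sq^2$. The estimate $q^2$ uses no data, and its error relative to $q^2$ is at most $s$. In the worst case this cannot be improved.

COROLLARY 3.5. *Let **B1** and **B2** hold, and let $0<s'<s<1$. There is a smooth, sign-changing $g$ with the following property. For every rule that assigns a function $\hat c$ on $\Omega$ to the data $(g,z)$, some $\tilde q\in H$ with $|\tilde q^2-q^2|\le sq^2$ has a positive final state $z$ for which*

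$$\sup_\Omega|\hat c-\tilde q^2|/q^2\ge s'.$$

PROOF. Apply Theorem 3.4 with $N=2$, $s_1=-s_2=(s+s')/2$ and $\delta=(s-s')/2$. Both $q_1$ and $q_2$ satisfy the prior bound, and they give the same data. Since $\sup|q_1^2-q_2^2|/q^2\ge2s'$, the triangle inequality gives the result. ∎

For the regularized functional (1.2), the coefficient that is missed can be prescribed. When $g$ changes sign, (1.1) may blow up for large coefficients, and we then set $J_\alpha=+\infty$.

THEOREM 3.6. *Let **B1**, **B2** and **B3** hold. There are a smooth, sign-changing $g$ and a constant $c_1>0$ such that the exact datum $z=u(T;q)$ is positive in $\Omega$ and the following holds. For every $\alpha>0$, $J_\alpha$ has a global minimizer in $H$, and every global minimizer $q^\alpha$ satisfies*

$$\|(q^\alpha)^2-q^2\|_{L^1(\Omega)}\ge c_1.\tag{3.19}$$

PROOF. Take $N=1$ and $(q,q\varphi)_H<0$ in Theorem 3.4. The derivative of $\|q\sqrt{1+s\varphi}\|_H^2$ at $s=0$ is $(q,q\varphi)_H$. Choosing first $s_1>0$ and then $\delta$ small, we obtain $\|q_1\|_H<\|q\|_H$. We may also require that $4T\|g\|_\infty\|\tilde q\|_\infty^2\le1/2$ whenever $\|\tilde q\|_H\le\|q\|_H$. For these coefficients, radial or not, the contraction argument of Lemma 3.1 shows that the state exists and depends continuously on $\tilde q\in C(\bar\Omega)$.

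Let $\mathcal B=\{\tilde q\in H:\|\tilde q\|_H\le\|q_1\|_H\}$. Since $q_1$ fits the data exactly, $J_\alpha(q_1)=\frac\alpha2\|q_1\|_H^2$. This is smaller than every value of $J_\alpha$ outside $\mathcal B$. The embedding $H\subset C(\bar\Omega)$ is compact, so $J_\alpha$ is weakly lower semicontinuous on $\mathcal B$. Thus global minimizers exist, and all of them lie in $\mathcal B$.

The set $\{\tilde q^2:\tilde q\in\mathcal B\}$ is compact in $C(\bar\Omega)$ and does not depend on $\alpha$. It does not contain $q^2$: a continuous function with square $q^2$ equals $q$ or $-q$, and neither lies in $\mathcal B$. Its $L^1$ distance from $q^2$ is therefore a positive number $c_1$. ∎

The numerical experiment in [16] has

$$\Omega=(0,1),\qquad T=1,\qquad H=H_0^1(\Omega),\qquad q(x)=x(1-x).$$

After a translation these satisfy **B1**–**B3**. Replace the initial state $\sin^2\pi x$ used there by the one from Theorem 3.6. Assumptions A1–A3 of [16] still hold, since $g$ is smooth and $q$ has zero misfit, and the final state is still positive. Yet whenever the QNM algorithm converges to a global minimizer of (1.2), its limit satisfies (3.19), however small $\alpha$ is.
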